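# LP approach to Pareto-efficient targets in least-distance DEA: a sharp guarantee against monotone measures

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data envelopment analysis (DEA) scores a decision-making unit (DMU) by comparing it with a target in a production possibility set built from data. Least-distance DEA asks for a target that is close to the DMU. One would also like the target to be Pareto-efficient, the score to be monotone, and the computation to need only linear programming (LP).

These demands conflict. Closest Pareto-efficient targets are computed by mixed-integer or bilevel programs (Aparicio et al., 2007, 2017), and the resulting measure is not monotone (Ando et al., 2012) outside special classes of models (Ando et al., 2017). Monotonicity has been restored by changing the distance (Fukuyama et al., 2014) or by enlarging the production possibility set (Aparicio & Pastor, 2014; Sekitani & Zhao, 2023; Hori & Sekitani, 2026). Building on Briec (1999), Sekitani & Zhao (2022) keep the original set and give up Pareto efficiency. For $s$ outputs and a quasiconvex objective, they obtain a monotone measure from $s$ LP problems, but only one output of the target is guaranteed to be free of slack.

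This study determines how much Pareto efficiency the LP approach can recover, and at what price. We require $k$ slack-free outputs, so that $k=1$ is their model and $k=s$ is Pareto efficiency in the outputs. For positive data under constant or variable returns to scale, we prove the following.

1. For $k\le2$, the exact least-distance measure is computed by $s^2$ LP problems and is monotone in the outputs. For $k\ge3$, this monotonicity can fail (Section 3).
2. For every $k$, at most $s^2\lceil k/2\rceil$ LP problems yield a target with $k$ slack-free outputs. For a subadditive, quasiconcave loss, its loss is at most $\lceil k/2\rceil$ times that reported by **any** monotone measure based on such targets (Section 4). This covers the output-oriented Russell graph measure (RM), BRWZ measure, slack-based measure (SBM), and geometric distance function (GDF).
3. For these four measures and all fixed $3\le k\le s$, no polynomial-time algorithm achieves a smaller constant unless $\mathsf P=\mathsf{NP}$. Here the numbers of inputs and DMUs are part of the instance (Section 5).

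Section 6 treats the non-oriented model. To our knowledge, these are the first approximation guarantees for Pareto-efficient targets in an unmodified DEA technology. For $k\ge3$ the comparison is with monotone measures, not with the closest target itself. The scores that we derive in that case are monotone on a given finite list of activities, such as the observed DMUs.

## 2. Issue of slacks and monotonicity

Let $(\boldsymbol x_j,\boldsymbol y_j)\in\mathbb R^m_{++}\times\mathbb R^s_{++}$, $j=1,\dots,n$, be the observed DMUs. Under constant returns to scale (CRS),

$$P=\Big\{(\boldsymbol x,\boldsymbol y)\ge\boldsymbol 0\ \Big|\ \sum_j\lambda_j\boldsymbol x_j\le\boldsymbol x,\ \sum_j\lambda_j\boldsymbol y_j\ge\boldsymbol y\ \text{ for some }\boldsymbol\lambda\ge\boldsymbol 0\Big\}.$$

Under variable returns to scale (VRS), we add $\sum_j\lambda_j=1$. Let $P_+$ be the set of strictly positive activities in $P$, let $N(\boldsymbol y)=\operatorname{diag}(\boldsymbol y)$, and let $\boldsymbol e_r$ be the $r$th unit vector.

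Output $r$ is *slack-free* at $(\boldsymbol x,\boldsymbol y)\in P$ if $(\boldsymbol x,\boldsymbol y+t\boldsymbol e_r)\notin P$ for all $t>0$. A slack-free output remains so when other outputs are raised. For $(\boldsymbol x,\boldsymbol y)\in P_+$, put

$$K(\boldsymbol x,\boldsymbol y)=\{\boldsymbol\delta\ge\boldsymbol 0\mid(\boldsymbol x,\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta)\in P\}.$$

This polytope is *down-closed*: it contains $\boldsymbol\delta'$ whenever it contains some $\boldsymbol\delta\ge\boldsymbol\delta'\ge\boldsymbol 0$. A down-closed polytope is cut out of the nonnegative orthant by inequalities with nonnegative coefficients. An output is slack-free exactly when it has a positive coefficient in an active one of these inequalities.

Let $E_k(\boldsymbol x,\boldsymbol y)$ consist of the $\boldsymbol\delta\in K(\boldsymbol x,\boldsymbol y)$ whose targets have at least $k$ slack-free outputs. It is a nonempty union of faces. Under CRS, $E_1$ is the feasible set of Sekitani & Zhao (2022).

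A *loss* is a continuous, strictly increasing, quasiconcave function $c$ on $\mathbb R^s_+$ with $c(\boldsymbol 0)=0$. A continuous, strictly decreasing, quasiconvex objective $g$ gives the loss $g(\boldsymbol 0)-g$. For the objectives $g^R$ of RM and BRWZ, $g^S$ of SBM, and $g^G$ of GDF, we use the *standard losses*

$$1-g^R=\frac1s\sum_r\frac{\delta_r}{1+\delta_r},\qquad \frac1{g^S}-1=\frac1s\sum_r\delta_r,\qquad -\log g^G=\frac1s\sum_r\log(1+\delta_r). \tag{1}$$

The least-distance measure with $k$ slack-free outputs is

$$d_k(\boldsymbol x,\boldsymbol y)=\min\{c(\boldsymbol\delta)\mid\boldsymbol\delta\in E_k(\boldsymbol x,\boldsymbol y)\}. \tag{2}$$

We say that $(\boldsymbol x',\boldsymbol y')$ *dominates* $(\boldsymbol x,\boldsymbol y)$ if $\boldsymbol x'\le\boldsymbol x$ and $\boldsymbol y'\ge\boldsymbol y$. An inefficiency measure $\mu:P_+\to\mathbb R$ is called

- *monotone* if $\mu(\boldsymbol x',\boldsymbol y')\le\mu(\boldsymbol x,\boldsymbol y)$ for all such pairs;
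- *output-monotone* if this holds whenever also $\boldsymbol x'=\boldsymbol x$;
- *$k$-admissible* if $\mu\ge d_k$.

Any measure that reports the loss of a target with $k$ slack-free outputs is $k$-admissible, however that target is chosen. The smallest monotone $k$-admissible measure is

$$\mu_k^*(\boldsymbol x,\boldsymbol y)=\sup\{d_k(\boldsymbol x',\boldsymbol y')\mid(\boldsymbol x',\boldsymbol y')\in P_+\text{ dominates }(\boldsymbol x,\boldsymbol y)\}. \tag{3}$$

Its value is itself the loss of a target. Indeed, $K$ shrinks under domination, so $\min_{E_k}c\le\mu_k^*\le\max_Kc=\max_{E_k}c$. The efficient set $E_s$ of a polytope is connected (Naccache, 1978), and each point of $E_k$ is joined to it by an increasing segment in $E_k$. The intermediate value theorem therefore applies.

Table 1 shows the counterexample of Sekitani & Zhao (2022), evaluated with $c(\boldsymbol\delta)=\|\boldsymbol\delta\|_1$. Although $D$ dominates $C$, the measure $d_3$ ranks it lower. Every monotone $3$-admissible measure must assign at least $9$ to $C$.

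Table 1: Least distances with $k$ slack-free outputs

| DMU | $x_1$ | $y_1$ | $y_2$ | $y_3$ | $d_1$ | $d_2$ | $d_3$ |
|---|---|---|---|---|---|---|---|
| $A$ | 1 | 10 | 6 | 80 | 0 | 0 | 0 |
| $B$ | 1 | 8 | 12 | 12 | 0 | 0 | 0 |
| $C$ | 1 | 8 | 6 | 8 | 0.25 | 0.25 | 1.5 |
| $D$ | 1 | 10 | 6 | 8 | 0 | 0 | 9 |

## 3. Least-distance measure with two slack-free outputs

Fix $(\boldsymbol x,\boldsymbol y)\in P_+$ and write $K=K(\boldsymbol x,\boldsymbol y)$. Consider the LP problems

$$\delta_r^*=\max\{t\mid t\boldsymbol e_r\in K\},\qquad \delta^*_{r'|r}=\max\{t\mid\delta_r^*\boldsymbol e_r+t\boldsymbol e_{r'}\in K\}\quad(r\ne r'). \tag{4}$$

Let $I=\{r\mid\delta_r^*>0\}$ be the set of outputs that have slack. Put $\boldsymbol\delta^{rr'}=\delta_r^*\boldsymbol e_r+\delta^*_{r'|r}\boldsymbol e_{r'}$. Both $r$ and $r'$ are slack-free at $\boldsymbol\delta^{rr'}$.

Theorem 3.1 reduces the removal of one or two slacks to (4). Part (i) is due to Sekitani & Zhao (2022), and we include its short proof.

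**Theorem 3.1.** *Let $c$ be any loss.*

*(i) If $I\neq\emptyset$, the least loss over the points of $K$ at which some output in $I$ is slack-free is $\min_{r\in I}c(\delta_r^*\boldsymbol e_r)$.*

*(ii) If $|I|\ge2$, the least loss over the points of $K$ at which at least two outputs in $I$ are slack-free is $\min\{c(\boldsymbol\delta^{rr'})\mid r,r'\in I,\ r\ne r'\}$.*

*In particular, $d_1$ and $d_2$ are computed by at most $s^2$ LP problems.*

*Proof.* All points of $K$ vanish outside $I$, so we work in $\mathbb R^I$. There $K$ is given by $\boldsymbol\delta\ge\boldsymbol 0$ and finitely many inequalities $\boldsymbol v^\top\boldsymbol\delta\le1$ with $\boldsymbol v\ge\boldsymbol 0$. The listed candidates are feasible.

Let $\boldsymbol\delta$ be any feasible point. We show that for every $\boldsymbol p>\boldsymbol 0$, some candidate $\boldsymbol\delta'$ satisfies $\boldsymbol p^\top\boldsymbol\delta'\le\boldsymbol p^\top\boldsymbol\delta$. By continuity this extends to $\boldsymbol p\ge\boldsymbol 0$. The separation theorem then shows that $\boldsymbol\delta$ is at least a convex combination of candidates. Since $c$ is increasing and quasiconcave, the theorem follows.

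(i) Take an inequality $\boldsymbol v$ active at $\boldsymbol\delta$, and let $r$ maximize $v_r/p_r$. Then $v_r\delta_r^*\le1=\boldsymbol v^\top\boldsymbol\delta\le(v_r/p_r)\boldsymbol p^\top\boldsymbol\delta$, as required.

(ii) Suppose that every active inequality has only one positive coefficient. Then $\delta_r=\delta_r^*$ and $\delta_{r'}=\delta_{r'}^*$ for two distinct outputs, so $\boldsymbol\delta\ge\boldsymbol\delta^{rr'}$.

Otherwise, take an active $\boldsymbol v$ with at least two positive coefficients. Let $\rho_r\ge\rho_{r'}>0$ be the two largest ratios $\rho_i=v_i/p_i$. Then

$$\rho_rp_r\delta_r^*+\rho_{r'}p_{r'}\delta^*_{r'|r}\le1=\boldsymbol v^\top\boldsymbol\delta\le\rho_rp_r\delta_r+\rho_{r'}(\boldsymbol p^\top\boldsymbol\delta-p_r\delta_r).$$

Rearranging and using $\delta_r\le\delta_r^*$, we obtain

$$\rho_{r'}\,\boldsymbol p^\top(\boldsymbol\delta^{rr'}-\boldsymbol\delta)\le(\rho_r-\rho_{r'})\,p_r(\delta_r-\delta_r^*)\le0.\qquad\square$$

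Theorem 3.2 identifies two as the largest number of slack-free outputs for which the exact measure stays output-monotone.

**Theorem 3.2.** *Let $c$ be any loss and $1\le k\le s$. The measure $d_k$ is output-monotone for all data sets if and only if $k\le2$.*

*Proof.* Let $k\le2$, let $\boldsymbol y\le\boldsymbol y'$ with $(\boldsymbol x,\boldsymbol y),(\boldsymbol x,\boldsymbol y')\in P_+$, and let $\boldsymbol\delta\in E_k(\boldsymbol x,\boldsymbol y)$. Choose a maximal point $\boldsymbol\delta'$ of $K(\boldsymbol x,\boldsymbol y')\cap[\boldsymbol 0,\boldsymbol\delta]$. Since $c(\boldsymbol\delta')\le c(\boldsymbol\delta)$, it suffices to prove $\boldsymbol\delta'\in E_k(\boldsymbol x,\boldsymbol y')$.

Put $\boldsymbol a=\boldsymbol y+N(\boldsymbol y)\boldsymbol\delta$, $\boldsymbol a'=\boldsymbol y'+N(\boldsymbol y')\boldsymbol\delta'$, and $J=\{r\mid\delta_r'<\delta_r\}$. By maximality, every output in $J$ is slack-free at $\boldsymbol a'$. Also, $a_r'\ge a_r$ for $r\notin J$. We are done if $|J|\ge k$ or $\boldsymbol a'\ge\boldsymbol a$.

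In the remaining case, $k=2$, $J=\{r\}$, and $a_r'<a_r$. The output set of $\boldsymbol x$ has an inequality with $\boldsymbol v\ge\boldsymbol 0$ and $v_r>0$ that is active at $\boldsymbol a'$. Because $\boldsymbol v^\top\boldsymbol a\le\boldsymbol v^\top\boldsymbol a'$ and $a_r>a'_r$, the vector $\boldsymbol v$ has a second positive coefficient. Hence a second output is slack-free at $\boldsymbol a'$.

Now let $k\ge3$. Take two DMUs with a single input equal to $1$, whose first three outputs are $(1+\eta,1,2)$ and $(1,1+\eta,1)$. In both DMUs, let outputs $4,\dots,k$ equal $1$ and outputs $k+1,\dots,s$ equal $2$. Then $d_k(1,\boldsymbol 1)\le c(\eta\boldsymbol e_2)$. At $(1,\boldsymbol 1+\eta\boldsymbol e_1)$, exactly $k-1$ outputs are slack-free, and any other output must double to become so. Thus $d_k(1,\boldsymbol 1+\eta\boldsymbol e_1)\ge\min_rc(\boldsymbol e_r)$, which is larger for small $\eta>0$. $\square$

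The measure $d_2$ need not be monotone in the inputs. For the VRS data $(1;1.5,10)$ and $(2;2,1)$ and the $L_1$ loss, $d_2(2;1,1)=1$ but $d_2(1;1,1)=9.5$.

## 4. Properties of the iterated projection point

Removing slacks in stages is a familiar idea (Coelli, 1998; Lozano & Villa, 2005). Choosing the stages by Theorem 3.1 leads to a guarantee.

**Algorithm.** Start at $(\boldsymbol x,\boldsymbol y)$ and repeat the following round at the current activity.

1. Compute all $\delta_r^*$ and the set $I$. Let $h=k-(s-|I|)$ be the number of slack-free outputs still needed. Stop if $h\le0$.
2. If $h=1$, move by a minimizer from Theorem 3.1(i). If $h\ge2$, move by a minimizer from Theorem 3.1(ii).
3. Stop if $h\le2$.

Let $\hat{\boldsymbol\delta}$ be the total relative improvement. Call $c$ *subadditive* if $c(\boldsymbol\delta+\boldsymbol\delta')\le c(\boldsymbol\delta)+c(\boldsymbol\delta')$ whenever the two vectors have disjoint supports. The standard losses are subadditive.

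Theorem 4.1 compares $\hat{\boldsymbol\delta}$ with all monotone measures at once.

**Theorem 4.1.** *Let $c$ be any loss, $1\le k\le s$, and $(\boldsymbol x,\boldsymbol y)\in P_+$. The algorithm solves at most $s^2\lceil k/2\rceil$ LP problems and returns $\hat{\boldsymbol\delta}\in E_k(\boldsymbol x,\boldsymbol y)$. For every output-monotone $k$-admissible measure $\mu$, each step has loss at most $\mu(\boldsymbol x,\boldsymbol y)$. If $c$ is subadditive, then*

$$c(\hat{\boldsymbol\delta})\le\lceil k/2\rceil\,\mu(\boldsymbol x,\boldsymbol y). \tag{5}$$

*Proof.* Every round but the last reduces $h$ by at least two. Hence there are at most $\lceil k/2\rceil$ rounds, each using at most $s^2$ LP problems, and the final activity has $k$ slack-free outputs.

An output that is raised becomes slack-free in that round and never moves again. The steps $\boldsymbol\delta^1,\boldsymbol\delta^2,\dots$ therefore have disjoint supports. Each is measured relative to the original values of its outputs, so $\hat{\boldsymbol\delta}=\sum_i\boldsymbol\delta^i$.

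Let $(\boldsymbol x,\boldsymbol y^i)$ be the activity at which step $i$ starts. Every point of $E_k(\boldsymbol x,\boldsymbol y^i)$ makes at least $h$ outputs of the current set $I$ slack-free. It is thus feasible for the problem that step $i$ solves exactly. Since $\boldsymbol y^i\ge\boldsymbol y$,

$$c(\boldsymbol\delta^i)\le d_k(\boldsymbol x,\boldsymbol y^i)\le\mu(\boldsymbol x,\boldsymbol y^i)\le\mu(\boldsymbol x,\boldsymbol y).$$

Summing gives (5). $\square$

Every intermediate improvement is a lexicographic optimum of $K$, and hence a vertex. For rational data and a standard loss, the algorithm therefore runs in polynomial time.

For DMU $C$ in Table 1 and $k=3$, the algorithm moves to $D$ and then to $A$. Its loss is $9.25$, against the lower bound $9$ for monotone measures. An arbitrary Pareto-efficient target has no such guarantee. With one unit input, output vectors $(1+\eta,1)$ and $(1,2)$, and the $L_1$ loss, the output-monotone measure $d_2$ equals $\eta$ at $\boldsymbol y=(1,1)$, whereas the second DMU is a target of loss $1$.

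The function $c(\hat{\boldsymbol\delta})$ need not itself be monotone. Corollary 4.2 repairs this for the activities being evaluated.

**Corollary 4.2.** *Let $c$ be a subadditive loss and let $Z\subset P_+$ be finite. For $z\in Z$, let $\mu_Z(z)$ be the largest value of $c(\hat{\boldsymbol\delta})$ over the members of $Z$ that dominate $z$, including $z$. Then $\mu_Z$ is monotone on $Z$, and*

$$d_k(z)\le c(\hat{\boldsymbol\delta}(z))\le\mu_Z(z)\le\lceil k/2\rceil\,\mu_k^*(z).$$

*For $k=s$, it vanishes exactly at the activities whose outputs are Pareto-efficient.*

*Proof.* Monotonicity is immediate. The upper bound follows from (5) and the monotonicity of $\mu_k^*$. If $K(z)=\{\boldsymbol 0\}$, the same holds for every activity that dominates $z$. Otherwise $d_s(z)>0$. $\square$

To express (5) in efficiency scores, let $F>0$ be the score of $(\boldsymbol x,\boldsymbol y)$ under any output-monotone measure that evaluates the respective objective at Pareto-efficient targets. With $k=s$, the computed target satisfies

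$$\begin{aligned}
\text{RM (BRWZ):}\quad&1-g^R(\hat{\boldsymbol\delta})\le\lceil s/2\rceil(1-F),\\
\text{SBM:}\quad&1/g^S(\hat{\boldsymbol\delta})-1\le\lceil s/2\rceil(1/F-1),\\
\text{GDF:}\quad&g^G(\hat{\boldsymbol\delta})\ge F^{\lceil s/2\rceil}.
\end{aligned}$$

## 5. Optimality of the guarantee

Theorem 5.1 establishes that the factor in (5) is best possible, even against measures that are monotone in both inputs and outputs.

**Theorem 5.1.** *Fix $3\le k\le s$, a standard loss, CRS or VRS, and $\rho<\lceil k/2\rceil$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds, for all positive rational data (with $m$ and $n$ arbitrary) and all rational $(\boldsymbol x,\boldsymbol y)\in P_+$, a rational $\boldsymbol\delta\in E_k(\boldsymbol x,\boldsymbol y)$ with $c(\boldsymbol\delta)\le\rho\,\mu_k^*(\boldsymbol x,\boldsymbol y)$.*

We reduce from 3-SAT. The outputs are grouped in pairs, and removing the slacks of one pair costs about one unit. If the formula is satisfiable, the frontier of each pair contains densely placed points at which all later outputs are almost blocked as well.

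The construction uses a deformed cube (Klee & Minty, 1972; Goldfarb, 1994), and identity (6) is a variant of the sawtooth expansion of Yarotsky (2017). Sugishita & Carvalho (2025) encode truth assignments in the digits of one variable in bilevel LP. Here we also need such points near every activity that dominates the evaluated one.

### 5.1. A three-dimensional block

Fix a rational $\varepsilon\in(0,1/16]$. Put $\kappa=1/2-\varepsilon$ and $L=\lceil\log_2(1/\varepsilon)\rceil$. Let $\Psi$ be a 3-CNF formula with clause set $\mathcal C$ and variables $X_{2L+1},\dots,X_\nu$. For real variables $t_0,\dots,t_{\nu-1}$ and $t_\nu=0$, define

$$u_i^0=t_{i-1}-\kappa t_i,\qquad u_i^1=1-t_{i-1}-\kappa t_i\quad(1\le i\le\nu),\qquad \ell(\boldsymbol t)=(1-\kappa)\sum_{i=1}^\nu\kappa^{2i-1}t_i.$$

We have $t_{i-1}(1-t_{i-1})=u_i^0u_i^1+\kappa(1-\kappa)t_i+\kappa^2t_i(1-t_i)$. Telescoping gives

$$t_0(1-t_0)=\ell(\boldsymbol t)+\sum_{i=1}^\nu\kappa^{2i-2}u_i^0u_i^1. \tag{6}$$

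Let $G$ be the set of $(\alpha,\beta,\gamma)\ge\boldsymbol 0$ for which some $\boldsymbol t\ge\boldsymbol 0$ and $\boldsymbol w\in\mathbb R_+^{\mathcal C}$ satisfy

$$\begin{aligned}
&u_i^0\ge0,\quad u_i^1\ge0&&(1\le i\le\nu),\\
&w_C\le u_i^0\ \text{ if }X_i\in C,\qquad w_C\le u_i^1\ \text{ if }\neg X_i\in C&&(C\in\mathcal C),\\
&\alpha\le t_0,\quad\beta\le1-t_0+\varepsilon\ell(\boldsymbol t),\quad\gamma\le1,\quad\gamma\le t_L+\varepsilon^{-1}\textstyle\sum_Cw_C.
\end{aligned}\tag{7}$$

Every solution has $t_i\in[0,1]$ and $0\le\ell(\boldsymbol t)\le1/4$. Moreover, $\max(u_i^0,u_i^1)\ge\varepsilon$, because $u_i^0+u_i^1=1-2\kappa t_i\ge2\varepsilon$.

Reducing the inputs will perturb (7). Put

$$\xi=\frac{\varepsilon^4}{21\,|\mathcal C|\,27^\nu},\qquad\eta=\frac{\xi}{16}.$$

A *perturbed block* $G'$ is obtained by changing the constant term of each inequality in (7) by at most $\eta$. It is a down-closed polytope.

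At the point with $\alpha=\beta=\gamma=0$, $\boldsymbol w=\boldsymbol 0$, and $t_0=\dots=t_{\nu-1}=1/2$, all inequalities of (7) have slack at least $1/4$. After perturbation, they have slack at least $1/8$. Taking a convex combination with this point proves the following fact.

**(M)** If a nonnegative vector violates each inequality of a perturbed system by at most $\zeta\le1/8$, then $(1-8\zeta)(\alpha,\beta,\gamma)$ belongs to the corresponding block.

In particular,

$$(1-8\eta)G\subseteq G',\qquad(1-8\eta)G'\subseteq G. \tag{8}$$

**Lemma 5.2.**

*(i) Every point of a perturbed block satisfies $\alpha+\beta\le1+\varepsilon$.*

*(ii) If $\Psi$ is unsatisfiable, then $G=R\times[0,1]$, where $R$ contains the triangle $\{\alpha,\beta\ge0,\ \alpha+\beta\le1\}$.*

*(iii) Let $\Psi$ be satisfiable and let $G'$ be a perturbed block. Let $(\alpha,\beta,\gamma)\ge\boldsymbol 0$ satisfy $\alpha+\beta\le1-8\varepsilon$ and $\gamma\le3/4$. Then there is $(\hat\alpha,\hat\beta)\ge(\alpha,\beta)$ with $\hat\alpha+\hat\beta\ge1-\varepsilon$ and $(\hat\alpha,\hat\beta,\gamma)\in G'$, such that every $(\alpha',\beta',\gamma')\in G'$ with $(\alpha',\beta')\ge(\hat\alpha,\hat\beta)$ has $\gamma'\le\gamma+9\varepsilon$.*

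*Proof.* (i) In $G$ we have $\alpha+\beta\le1+\varepsilon/4$. Apply (8) and $8\eta\le\varepsilon/2$.

(ii) Given a feasible $\boldsymbol t$, declare $X_i$ true when $u_i^0\le u_i^1$. Some clause $C$ is false. All upper bounds on its $w_C$ are at least $\varepsilon$, so $\gamma=1$ is feasible. The triangle is obtained by taking $t_0\in[0,1]$ and $t_i=0$ for $i\ge1$.

(iii) *Choice of a vertex.* Put $f_0(t)=\kappa t$ and $f_1(t)=1-\kappa t$. A word $\sigma\in\{0,1\}^\nu$ defines a feasible $\boldsymbol t^*$ through $t^*_{i-1}=f_{\sigma_i}(t_i^*)$. At this point $u_i^{\sigma_i}=0$ for all $i$.

Every number in $[0,1]$ lies within $\varepsilon$ of $f_0([0,1])\cup f_1([0,1])$, and both maps contract distances by $\kappa<1/2$. By induction, from any starting value in $[0,1]$, some composition of $L$ of these maps comes within $2\varepsilon+2^{-L}\le3\varepsilon$ of any prescribed value in $[0,1]$.

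Choose $\sigma_{2L+1},\dots,\sigma_\nu$ from a satisfying assignment, with $0$ meaning true. Choose $\sigma_{L+1},\dots,\sigma_{2L}$ to bring $t_L^*$ near $\gamma+4\varepsilon$. Then choose $\sigma_1,\dots,\sigma_L$ to bring $t_0^*$ near $\alpha+4\varepsilon$. This gives

$$\alpha+\varepsilon\le t_0^*\le\alpha+7\varepsilon,\qquad\gamma+\varepsilon\le t_L^*\le\gamma+7\varepsilon. \tag{9}$$

Let $\psi(t)=1-t+\varepsilon t(1-t)$. By (6), the point $(t_0^*,\psi(t_0^*),t_L^*)$ lies in $G$. Its coordinates are at most $1$, and $\psi(t_0^*)\ge1-t_0^*\ge\beta+\varepsilon$. Put

$$(\hat\alpha,\hat\beta)=(1-8\eta)\big(t_0^*,\psi(t_0^*)\big).$$

By (8) and (9), we have $(\hat\alpha,\hat\beta)\ge(\alpha,\beta)$, $\hat\alpha+\hat\beta\ge1-\varepsilon$, and $(\hat\alpha,\hat\beta,\gamma)\in G'$.

*Height near the vertex.* Let $(\alpha',\beta',\gamma')\in G'$ with $(\alpha',\beta')\ge(\hat\alpha,\hat\beta)$. By (8), the point $(1-8\eta)(\alpha',\beta',\gamma')$ satisfies (7) with some $(\boldsymbol t,\boldsymbol w)$. Since $16\eta=\xi$, identity (6) gives

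$$t_0\ge t_0^*-\xi,\qquad\psi(t_0)-\varepsilon\sum_i\kappa^{2i-2}u_i^0u_i^1\ge\psi(t_0^*)-\xi.$$

The slope of $\psi$ on $[0,1]$ lies in $[-2,-1/2]$. Hence $|t_0-t_0^*|\le2\xi$ and $\varepsilon\kappa^{2i-2}u_i^0u_i^1\le3\xi$ for all $i$. Using $\kappa\ge1/3$ and $\max(u_i^0,u_i^1)\ge\varepsilon$, we get

$$\min(u_i^0,u_i^1)\le\bar u:=3\cdot9^\nu\xi/\varepsilon^2.$$

Now $\kappa t_i=\min(t_{i-1},1-t_{i-1})-\min(u_i^0,u_i^1)$, and the last term is zero at $\boldsymbol t^*$. Therefore $|t_i-t_i^*|\le3|t_{i-1}-t_{i-1}^*|+3\bar u$, which yields

$$\|\boldsymbol t-\boldsymbol t^*\|_\infty\le3^\nu(2\xi+\tfrac32\bar u)\le e:=7\cdot27^\nu\xi/\varepsilon^2.$$

Each clause has a true literal, whose bound on $w_C$ vanishes at $\boldsymbol t^*$. Thus $w_C\le2e$ for all $C$, and

$$(1-8\eta)\gamma'\le t_L^*+e\,(1+2|\mathcal C|/\varepsilon)\le t_L^*+\varepsilon\le\gamma+8\varepsilon.$$

As $\gamma'\le2$ and $16\eta\le\varepsilon$, we conclude that $\gamma'\le\gamma+9\varepsilon$. $\square$

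### 5.2. Nested blocks

Let $Q$ be the set of $\boldsymbol z\in\mathbb R_+^s$ satisfying

$$\begin{aligned}
&\Big(z_{2p-1},\ z_{2p},\ \tfrac1k\textstyle\sum_{2p<r\le k}z_r\Big)\in G&&(1\le p\le\lfloor k/2\rfloor),\\
&z_k\le1\ \text{ if $k$ is odd},\qquad z_r\le k\ \text{ for }r>k.
\end{aligned}\tag{10}$$

Give each block its own variables $(\boldsymbol t,\boldsymbol w)$. Then (10) is a linear system $M\boldsymbol\omega\le\boldsymbol b$, $\boldsymbol\omega\ge\boldsymbol 0$, in which $\boldsymbol z$ is a subvector of $\boldsymbol\omega$.

For $\|\boldsymbol b'-\boldsymbol b\|_\infty\le\eta$, let $Q(\boldsymbol b')$ be the down-closed polytope obtained with right-hand side $\boldsymbol b'$. It has the form (10) with perturbed blocks and perturbed bounds. Fact (M) holds for the whole system, with $\boldsymbol z$ in place of $(\alpha,\beta,\gamma)$. By Lemma 5.2(i), the third argument of each block is at most $3/4$. We call a coordinate slack-free at a point of such a polytope if it cannot be raised within the polytope.

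**Lemma 5.3.**

*(i) If $\Psi$ is unsatisfiable, every $\boldsymbol z\in Q$ with at least $k$ slack-free coordinates has $\|\boldsymbol z\|_1\ge\lceil k/2\rceil$.*

*(ii) If $\Psi$ is satisfiable, every $\boldsymbol z\in Q(\boldsymbol b')$ lies below some $\boldsymbol z'\in Q(\boldsymbol b')$ whose first $k$ coordinates are slack-free and which satisfies $\|\boldsymbol z'-\boldsymbol z\|_1\le1+15k\varepsilon$.*

*Proof.* (i) By Lemma 5.2(ii), $Q$ is a product of copies of $R$ and intervals. If a coordinate $r>k$ is slack-free, then $z_r=k$. Otherwise the first $k$ coordinates are slack-free. Each pair then has sum at least $1$, and $z_k=1$ if $k$ is odd.

(ii) Call pair $p$ *full* if $z_{2p-1}+z_{2p}>1-8\varepsilon$. By Lemma 5.2(i), a full pair can rise by at most $9\varepsilon$ in total. If all pairs are full, raise the first $k$ coordinates until they are slack-free. This costs at most $9\varepsilon\lfloor k/2\rfloor+1+\eta$.

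Otherwise, let $p$ be the first pair that is not full. Apply Lemma 5.2(iii) to block $p$. Move pair $p$ along the segment toward $(\hat\alpha,\hat\beta)$ as far as $Q(\boldsymbol b')$ allows, keeping the other coordinates fixed. This costs at most $1+\varepsilon$. Block $p$ holds along the entire segment by convexity, and later constraints do not involve pair $p$. There are two cases.

- The move stops early. It is then stopped by a block $p'<p$, whose third argument cannot increase. By down-closedness, raising pair $p'$ does not change this. Hence coordinates $2p'+1,\dots,k$ can no longer rise, and all earlier coordinates belong to full pairs.
- The move reaches $(\hat\alpha,\hat\beta)$. Then pairs $1,\dots,p$ are full. By Lemma 5.2(iii), coordinates $2p+1,\dots,k$ can rise by at most $9k\varepsilon$ in total.

In both cases, making the first $k$ coordinates slack-free costs at most a further $9\varepsilon k/2+9k\varepsilon$. $\square$

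### 5.3. The DEA data

Add slack variables to write the system as $\bar M\boldsymbol\pi=\boldsymbol b$, $\boldsymbol\pi\ge\boldsymbol 0$, where $\boldsymbol\pi$ extends $\boldsymbol\omega$. Choose an integer $B\ge k$ that bounds the absolute entries of $\bar M$ and $\boldsymbol b$, and also bounds $\|\boldsymbol\pi\|_1$ whenever $\boldsymbol\pi\ge\boldsymbol 0$ and $\|\bar M\boldsymbol\pi-\boldsymbol b\|_\infty\le1/8$. All entries of $\boldsymbol\omega$ are then at most $k+1$, so $B$ can be taken polynomial in $s$, $1/\varepsilon$, and the size of $\Psi$. Put $\tau=\eta/(8B^3)$.

There is one DMU for each column $j\ge1$ of $\bar M$, and a DMU $j=0$ with $\bar M_{i0}=0$. Each row $i$ gives two inputs, labeled $i+$ and $i-$. The data are

$$x_{i\pm,j}=2B\pm\bar M_{ij},\qquad y_{rj}=\begin{cases}1+2B\tau&\text{if $j$ is the column of }z_r,\\1&\text{otherwise.}\end{cases}$$

The evaluated activity has $x_{i\pm}=2B\pm b_i/(2B)$ and $\boldsymbol y=\boldsymbol 1$. All data are positive and can be computed in polynomial time.

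**Lemma 5.4.** *Under either CRS or VRS, $(\boldsymbol x,\boldsymbol 1)\in P$. If $\boldsymbol x'\le\boldsymbol x$ and $(\boldsymbol x',\boldsymbol 1)\in P$, then there are $S^*\le1$ and $\boldsymbol b'$ with $\|\boldsymbol b'-\boldsymbol b\|_\infty\le\eta$ such that, for all $\boldsymbol y'\ge\boldsymbol 1$,*

$$(\boldsymbol x',\boldsymbol y')\in P\iff(\boldsymbol y'-S^*\boldsymbol 1)/\tau\in Q(\boldsymbol b'). \tag{11}$$

*For $\boldsymbol x'=\boldsymbol x$, we have $S^*=1$ and $\boldsymbol b'=\boldsymbol b$. Under VRS, necessarily $\boldsymbol x'=\boldsymbol x$.*

*Proof.* Write $x'_{i\pm}=x_{i\pm}-\Delta_{i\pm}/(2B)$ with $\Delta_{i\pm}\ge0$. For intensities $\boldsymbol\lambda\ge\boldsymbol 0$, put

$$S=\sum_j\lambda_j,\qquad\theta=4B^2(1-S),\qquad\pi_j=2B\lambda_j\quad(j\ge1).$$

The outputs produced are $S\boldsymbol 1+\tau\boldsymbol z$, where $\boldsymbol z$ is the corresponding subvector of $\boldsymbol\pi$. The input constraints read

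$$\pm(\bar M\boldsymbol\pi-\boldsymbol b)_i\le\theta-\Delta_{i\pm}. \tag{12}$$

Any solution of $\bar M\boldsymbol\pi=\boldsymbol b$, completed by $\lambda_0$ to $S=1$, shows that $(\boldsymbol x,\boldsymbol 1)\in P$.

Adding the two inequalities in (12) gives $\theta\ge\theta^*:=\max_i(\Delta_{i+}+\Delta_{i-})/2\ge0$. Thus $S\le1$ and $z_r\le2B$. Under VRS we have $\theta=0$, so $\boldsymbol x'=\boldsymbol x$. If the outputs produced are at least $\boldsymbol 1$, then $1-S\le2B\tau$, that is, $\theta\le\eta$. In particular, $\theta^*\le\eta$. Define

$$S^*=1-\theta^*/(4B^2),\qquad b_i'=b_i+\theta^*-\Delta_{i+}.$$

Since $0\le\Delta_{i+}\le2\theta^*$, we have $|b_i'-b_i|\le\eta$.

Suppose that $\boldsymbol z\in Q(\boldsymbol b')$. Extend it to $\boldsymbol\pi\ge\boldsymbol 0$ with $\bar M\boldsymbol\pi=\boldsymbol b'$. Because $\|\boldsymbol\pi\|_1/(2B)\le1/2\le S^*$, we can choose $\lambda_0\ge0$ so that $S=S^*$. Then (12) holds, and the outputs are $S^*\boldsymbol 1+\tau\boldsymbol z$.

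Conversely, suppose that $\boldsymbol\lambda$ satisfies (12) and produces at least $\boldsymbol y'\ge\boldsymbol 1$. Put $\zeta=\theta-\theta^*\in[0,\eta]$. Then $M\boldsymbol\omega\le\boldsymbol b'+\zeta\boldsymbol 1$, so (M) gives $(1-8\zeta)\boldsymbol z\in Q(\boldsymbol b')$. Since $8\tau z_r\le16B\tau\le1/(4B^2)$,

$$\boldsymbol y'\le\Big(S^*-\frac{\zeta}{4B^2}\Big)\boldsymbol 1+\tau\boldsymbol z\le S^*\boldsymbol 1+\tau(1-8\zeta)\boldsymbol z.$$

Down-closedness completes the proof of (11). $\square$

*Proof of Theorem 5.1.* Multiply the standard loss by $s$, so that $c(\boldsymbol\delta)=\sum_r\varphi(\delta_r)$ with $t-t^2\le\varphi(t)\le t$. Choose $\varepsilon$ with

$$\rho\,(1+15k\varepsilon)<(1-\varepsilon)\lceil k/2\rceil.$$

By Lemma 5.4, $K(\boldsymbol x,\boldsymbol 1)=\tau Q$. On this set $\delta_r\le\tau k\le\varepsilon$, and hence $c(\boldsymbol\delta)\ge(1-\varepsilon)\|\boldsymbol\delta\|_1$.

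If $\Psi$ is unsatisfiable, Lemma 5.3(i) shows that every $\boldsymbol\delta\in E_k(\boldsymbol x,\boldsymbol 1)$ has $\|\boldsymbol\delta\|_1\ge\tau\lceil k/2\rceil$.

If $\Psi$ is satisfiable, let $(\boldsymbol x',\boldsymbol y')\in P_+$ dominate $(\boldsymbol x,\boldsymbol 1)$. Apply Lemma 5.3(ii) to $\boldsymbol z=(\boldsymbol y'-S^*\boldsymbol 1)/\tau$. By (11), the target $S^*\boldsymbol 1+\tau\boldsymbol z'$ has $k$ slack-free outputs. Its relative improvements are $\tau(z_r'-z_r)/y_r'\le\tau(z_r'-z_r)$. Taking the supremum in (3) gives

$$\mu_k^*(\boldsymbol x,\boldsymbol 1)\le\tau(1+15k\varepsilon). \tag{13}$$

An algorithm with factor $\rho$ therefore returns $\boldsymbol\delta$ with $\|\boldsymbol\delta\|_1<\tau\lceil k/2\rceil$ exactly when $\Psi$ is satisfiable. $\square$

## 6. Non-oriented model

Finally, allow the inputs to move as well, and replace $K$ by

$$\{(\boldsymbol\delta^-,\boldsymbol\delta^+)\ge\boldsymbol 0\mid(\boldsymbol x-N(\boldsymbol x)\boldsymbol\delta^-,\ \boldsymbol y+N(\boldsymbol y)\boldsymbol\delta^+)\in P\}.$$

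An input is slack-free if it cannot be reduced. The targets at which all $m+s$ factors are slack-free are exactly those on the strongly efficient frontier $\partial^s(P)$. Let $d$ be the least loss of such a target. Subadditive losses include the relative $L_1$ distance and one minus the non-oriented RM objective.

Theorem 6.1 gives the corresponding guarantee and shows that, under VRS, its order of growth is nearly optimal.

**Theorem 6.1.**

*(i) For any subadditive loss on $\mathbb R_+^{m+s}$, at most $(m+s)^2\lceil(m+s)/2\rceil$ LP problems yield a target on $\partial^s(P)$ whose loss is at most $\lceil(m+s)/2\rceil\,\mu(\boldsymbol x,\boldsymbol y)$ for every monotone measure $\mu\ge d$.*

*(ii) Consider VRS and the relative $L_1$ distance, with $m$, $s$, and $n$ arbitrary. For any fixed $\vartheta\in(0,1)$, no polynomial-time algorithm achieves the factor $(m+s)^{1-\vartheta}$ in (i) unless $\mathsf P=\mathsf{NP}$.*

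*Proof.* (i) The new set is a down-closed polytope, which is all that the proof of Theorem 3.1 requires. Run the algorithm on all $m+s$ factors with $k=m+s$. Each factor moves at most once, and every intermediate activity lies in $P_+$ and dominates $(\boldsymbol x,\boldsymbol y)$. The proof of Theorem 4.1 applies unchanged.

(ii) Let $|\Psi|$ be the number of variables and clauses. Use the data of Section 5 with $s=k=|\Psi|^{\lceil2/\vartheta\rceil}$ and $\varepsilon=1/(15k)$. The construction takes polynomial time. By Lemma 5.4, no input can be reduced at any activity that dominates $(\boldsymbol x,\boldsymbol 1)$. The oriented and non-oriented models therefore coincide at all such activities.

If $\Psi$ is satisfiable, (13) bounds the smallest monotone measure $\mu\ge d$ by $2\tau$ at $(\boldsymbol x,\boldsymbol 1)$. If $\Psi$ is unsatisfiable, every target has loss at least $\tau k/2$. Since $m+s=O(k(|\Psi|+\log k))$, we have $(m+s)^{1-\vartheta}<k/4$ for all large $|\Psi|$. Such an algorithm would therefore decide satisfiability. $\square$
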